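# Opinion Dynamics with Birth and Death of Types: Lack of Explosion and the Critical Birth Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the opinion model of Mai, Panageas and Vazirani, mass migrates from smaller to bigger types along a graph that an adversary keeps connected. A new type is born with probability $p$ per step, and a type dies when its mass falls to $\epsilon$. They proved stability for $p=O(\epsilon)$ and a logarithmic bound on the number of types for constant $p$, and asked what happens in between.

We answer this for influence functions whose slopes lie between a positive constant and $1/2$. Let $L=\log(1/\epsilon)$. For every $p$ and every adversary, the number of types is eventually $O(L)$. If the indifference parameter $\delta$ lies between a power of $\epsilon$ and a small constant, then for every adversary stability is lost when $p$ is of order $1/L$.

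Our main result locates the worst-case transition exactly. It assumes a common influence function $F$ with $zF(z)$ convex, birth fractions with a bounded density, $\delta$ at most a power of $\epsilon$, and an adversary who uses $o(L)$ bits of information about the masses per birth or death. For $p=\lambda/L$ there are explicit constants $\sigma$ and $\mu$ with the following property. If $\lambda<\sigma$, the average number of types is bounded, and the population is in consensus a positive fraction of the time. If $\lambda>\sigma$, the largest achievable average number of types is $(1-\sigma/\lambda+o(1))L/\mu$, and the adversary can make almost every step unstable.

## 1 Introduction

Political parties, online communities and product standards face two opposite pressures. Large groups draw members away from small ones, which reduces the number of groups. New groups keep appearing, which increases it. One would like to know how many groups coexist in the long run, and whether the system ever comes to rest.

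Mai, Panageas and Vazirani [9], building on Kempe, Kleinberg, Oren and Slivkins [8], proposed a model for these questions. Types are the vertices of a connected graph, and mass moves along each edge toward the bigger endpoint unless the two masses are within $\delta$ of each other. At each step, with probability $p$, a new type takes a random fraction of every existing type. A type dies when its mass falls to $\epsilon$. The edges added at births and deaths are arbitrary, and we call a way of choosing them a *rule*.

Two results are proved in [9] about this process. If $p=O(\epsilon\delta^3)$, there are long periods with no migration. If $p$ is at least $512$ times the largest slope of the influence functions, there are $O(\log(1/\epsilon))$ types with high probability. The range between these regimes was left open, including whether the number of types can explode to $\Theta(1/\epsilon)$ there. The authors also asked what can be gained by tolerating the movement of a $\gamma$-fraction of the population.

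The open range is the natural one for the model. For a population of size $Q$ one takes $\epsilon\approx1/Q$. The two known regimes then say that a party is founded either once in about $Q$ steps or once in a bounded number of steps. We show that the behavior changes at about one birth per $\log Q$ steps.

### 1.1 Our results and techniques

Throughout, the influence functions have slopes between a positive constant and $1/2$, and $L=\log(1/\epsilon)$.

We first treat arbitrary rules. There is no explosion for any $p$: after $O(L)$ births, there are never more than $O(L)$ types (Theorem 3.2). Suppose next that $\delta$ lies between a power of $\epsilon$ and a small constant. Then the fraction of steps without migration tends to one if $pL\to0$ and to zero if $pL\to\infty$ (Theorem 3.3). In the latter regime the graph matters: complete graphs carry $\Theta(pL)$ types on average, and bounded-degree graphs carry $\Theta(L)$. For fixed small $\delta>0$, the relaxed notion of stability holds at most steps as soon as $p\log(1/\gamma)$ is small, whatever $\epsilon$ is.

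Our main result, Theorem 4.1, finds the exact critical point. It assumes a common influence function $F$ with $zF(z)$ convex, birth fractions with a bounded density, and $\delta$ at most a power of $\epsilon$. It applies to rules that use $o(L)$ bits of information about the masses per event. These include all rules that ignore the masses and all rules that keep the degrees bounded. For $p=\lambda/L$, the largest average number of types that such a rule can sustain is
$$\frac{L}{\mu}\Big(1-\frac{\sigma}{\lambda}\Big)_+ +o(L),\qquad \mu=\mathbb E\log\frac1{1-Z},\qquad \sigma=\mathbb E\sum_{a\ge0}\log\frac1{1-y_aF(y_a)} .$$
Here $Z$ is the fraction of a type taken by a newborn, and $y$ is the stationary mass vector of the process with births only. For $\lambda<\sigma$ the average number of types is in fact $O(1)$.

The proofs view the system as a queue with workload $\sum_u\log(x_u/\epsilon)$. A birth brings about $L$ units of work and removes on average $\mu$ units from each type. Migration is the server, and the main task is to show that it cannot be slowed below the rate $\sigma$.

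Each big type drains at least one neighbor, unless that neighbor is also big. If big types are never adjacent, a majorization argument therefore gives the rate $\sigma$. The difficulty is that a rule might hold two big neighbors in an unstable balance. We exclude this by showing that migration expands volume in logarithmic coordinates whenever it acts between two big types. Sustaining a balance then requires more information than the rule has. A matching construction runs many queues in parallel.

### 1.2 Related work

The closest work is [9], whose Theorems 4.5 and 4.6 are the two results quoted above. That paper also proves almost sure convergence to an independent set when there are no births or deaths. Our Lemma 4.5 is a quantitative counterpart for an evolving graph. The fact that migration cannot increase the total mass of the $k$ smallest types is due to Kempe et al. [8, Lemma 3.3], for their dynamics. We combine it with the effect of births.

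Berenbrink et al. [2] count the surviving opinions in a finite-population voter model on a fixed graph of opinions. Jochim and Bornholdt [7] study turnover of the dominant opinion in an agent-based model with new opinions. Neither treats the process considered here.

Workload balances, busy periods and Poisson's equation are standard in queueing theory [1]. The volume form we use is familiar from replicator dynamics [5]. The principle that volume expansion bounds the information needed to control an unstable system comes from data-rate theorems [3, 11].

**Organization:** Section 2 defines the model. Section 3 contains the results for arbitrary rules, and Section 4 proves the sharp threshold. Three standard tools are stated in the Appendix.

## 2 Preliminaries

**Notation:** Logarithms are natural. At the start of step $t$ there are $N_t$ types, the mass vector is $x^{(t)}$, and the history is $\mathcal F_t$. We write $u\sim v$ or $uv\in E$ for adjacent types. Positive constants $c,C$ may change from line to line. They never depend on $\epsilon$, $\delta$, the rule or the initial state. In Section 3 they do not depend on $p$ either. We take $\epsilon$ sufficiently small.

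### 2.1 Migration dynamics

The masses sum to one. Each edge carries an odd, continuously differentiable function $F_{uv}=F_{vu}$ on $[-1,1]$ with
$$0<\alpha\le F'_{uv}\le \tfrac12 .$$
Let $\delta\ge0$. An edge is *active* if $|x_u-x_v|>\delta$. Put $F^\delta_{uv}(z)=F_{uv}(z)\mathbf 1\{|z|>\delta\}$. Migration is the map $g$ given by
$$g(x)_u=r_ux_u,\qquad r_u=1+\sum_{v\sim u}x_vF^\delta_{uv}(x_u-x_v)\in[\tfrac12,\tfrac32].$$

### 2.2 Birth and death of types

Fix a distribution $\mathcal D$ on $[\beta,\beta_{\max}]\subset(0,1)$, and let $\mu=-\mathbb E\log(1-Z)$ for $Z\sim\mathcal D$. Initially the graph is connected and all masses exceed $\epsilon$. A step has three phases.

1. **Migration.** The map $g$ is applied.
2. **Birth.** With probability $p>0$, a new type takes mass $Z_ux_u$ from each type $u$, where the $Z_u\sim\mathcal D$ are independent. It is joined to a nonempty set of types.
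3. **Death.** While some mass is at most $\epsilon$, the lightest type is removed and its mass is divided equally among its neighbors. Edges are added among those neighbors so that the graph stays connected.

The order of simultaneous deaths is not specified in [9]. We take the lightest first and break ties by age. The randomness of each birth is independent of the past, and $\xi_t$ is the indicator of a birth at step $t$. An *event* is a birth or a death. A *rule* chooses the new edges at each event. It may be randomized and may use the whole history.

Put $c_0=(1-\beta_{\max})/2$. Migration and birth together multiply a mass by at least $c_0$. Hence a dying type has mass in $[c_0\epsilon,\epsilon]$. A newborn has mass at least $\beta$, so it lives for at least $cL$ steps.

### 2.3 Definitions and basics

A step is *stable* if no mass migrates in it. A stable step is followed by stable steps up to the next birth, so this agrees with the stable periods of [9]. *Consensus* means $N_t=1$.

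For a bounded process $X_t$, we write $\overline X$ for a limit of $\frac1T\sum_{t<T}\mathbb EX_t$ along a sequence $T\to\infty$. The sequence is arbitrary and is shared by all processes, so our bounds hold for both upper and lower limits. Thus $\overline N$ is the average number of types. The corresponding fraction of stable steps is $\overline\pi$.

Let $\mathrm{tail}_k(x)$ be the mass outside the $k$ heaviest types. A mass vector $x'$ *majorizes* $x$ if $\mathrm{tail}_k(x')\le\mathrm{tail}_k(x)$ for every $k$.

## 3 Lack of explosion and stability for arbitrary rules

### 3.1 Bound on the number of types

**Lemma 3.1 (Monotonicity).** *The mass vector after a migration phase or a death majorizes the one before it. If a birth turns $x$ into $x'$, then $\mathrm{tail}_{k+1}(x')\le(1-\beta)\,\mathrm{tail}_k(x)$.*

*Proof.* No mass migrates out of a set of $k$ heaviest types. At a death, if there are more than $k$ types, such a set can be chosen to exclude the dying type, and it loses no mass. If there are at most $k$ types, both tails are zero. For a birth, consider the $k$ heaviest types together with the newborn. Every other type keeps at most a $1-\beta$ fraction of its mass. ∎

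Let $\mu_0=-\log(1-\beta)$ and $k_0=\lceil L/\mu_0\rceil$.

**Theorem 3.2 (Lack of explosion).** *For every $p$, every $\delta$ and every rule, each step that begins after the $k_0$-th birth begins with at most $k_0$ types.*

*Proof.* By Lemma 3.1 and induction on $j$, after $j$ births we have $\mathrm{tail}_k\le(1-\beta)^k$ for all $k\le j$. In particular $\mathrm{tail}_{k_0}\le\epsilon$. Every mass exceeds $\epsilon$ at the start of a step, so no type lies outside the heaviest $k_0$. ∎

The $k_0$-th birth occurs after a finite expected time, which does not affect long-run averages. **From now on we start the clock after this birth.** At the start of every step we then have
$$N_t\le k_0,\qquad \mathrm{tail}_k(x^{(t)})\le(1-\beta)^k\quad\text{for all }k. \tag{1}$$
In particular, the heaviest type has mass at least $\beta$.

### 3.2 Stability

**Theorem 3.3 (Order of the threshold).** *Let $0<\delta\le\beta^2/4$. The following hold for every $p$ and every rule.*

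1. $1-Cp\log\frac1{\epsilon\delta}\le\overline\pi\le Ce^{-cpL}$.
2. *$cpL\le\overline N\le L/\mu+C$. If $pL\le c$, then $\overline N\le C$.*
3. *If the graph is always complete, then $\overline N=\Theta(1+pL)$. If its degrees are always at most $\Delta$, then $\overline N\ge L/\mu-C\Delta/p$.*
4. *For $0<\gamma\le1/2$, the long-run fraction of steps in which more than $\gamma$ mass migrates is at most $Cp\,\delta^{-2}\log(1/\gamma)$.*

We need two lemmas, both valid for all $\delta\ge0$. Define the *workload* and the *service* at step $t$ by
$$W_t=\sum_u\log\big(x^{(t)}_u/\epsilon\big),\qquad S_t=-\sum_u\log r_u .$$
Let $Y_t=-\sum_u\log(1-Z_u)$ if there is a birth at step $t$, and $Y_t=0$ otherwise. Then $\mathbb EY_t=p\mu\,\mathbb EN_t$ and $Y_t\le C\xi_tN_t$. Since $-\log r\ge1-r$,
$$S_t\ge\sum_{uv\in E}(x_u-x_v)F^\delta_{uv}(x_u-x_v)\ge\alpha\sum_{uv\text{ active}}(x_u-x_v)^2 . \tag{2}$$

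**Lemma 3.4 (Workload balance).** *If an interval $I$ of steps starts at $s$ and contains $n$ births, then*
$$\sum_{t\in I}(Y_t+S_t)\le(L+C)(N_s+n). \tag{3}$$
*Moreover,*
$$p\mu\overline N+\overline S=p\,(L+O(1)). \tag{4}$$

*Proof.* Migration changes the workload by $-S_t$. A birth changes it by $L-Y_t+O(1)$, because the newborn has mass in $[\beta,1]$. The death of a type $v$ with $d$ neighbors changes it by
$$\log\frac{\epsilon}{x_v}+\sum_{u\sim v}\log\Big(1+\frac{x_v}{d\,x_u}\Big)\in\Big[0,\ \log\frac1{c_0}+1\Big],$$
because $v$ is the lightest type. There are at most $N_s+n$ deaths in $I$. The total change over $I$ is therefore
$$nL-\sum_{t\in I}(Y_t+S_t)+O(N_s+n).$$
Both claims follow from $0\le W_t\le N_tL$. ∎

**Lemma 3.5 (Short excursions).** *Suppose that $pL=O(1)$, and that for some constant $n_0$,*
$$\Pr\big(N_t>n_0\text{ for all }t\in[s,s+T)\mid\mathcal F_s\big)\le Ce^{-cpT}\quad\text{whenever }T\ge CN_sL .$$
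*Then $\overline N=O(1)$.*

*Proof.* An excursion above $n_0$ in progress at time $0$ has finite expected length and can be ignored. Every later excursion starts with $n_0+1$ types, just after a birth. So one starts at a given step with probability at most $p$.

Since $L=O(1/p)$, such an excursion lasts more than $T$ steps with probability $O(e^{-cpT})$, for every $T$. After $T$ steps it has at most $n_0+1+\mathrm{Bin}(T,p)$ types. By Cauchy–Schwarz, the expected sum of $N_t$ over the excursion is at most $\sum_TO(1+pT)e^{-cpT/2}=O(1/p)$. ∎

*Proof of Theorem 3.3.* Call a state *uneven* if some mass is below $\beta/2$. Every state with more than $2/\beta$ types is uneven. In an uneven state, follow a simple path from the heaviest type until it first reaches a mass below $\beta/2$. The path has at most $2/\beta$ edges and drops by more than $\beta/2$. Some edge on it thus has a gap larger than $\beta^2/4\ge\delta$. The step is therefore unstable, and (2) gives $S_t\ge s_0:=\alpha\beta^4/16$.

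*Part 1.* Newborns live for at least $cL$ steps, so $N_t$ is at least the number of births in the last $\lfloor cL\rfloor$ steps. A stable step has $N_t\le2/\beta$. Its probability is therefore at most $2^{2/\beta}\,\mathbb E2^{-N_t}\le Ce^{-cpL}$.

For the lower bound, (4) shows that the fraction of uneven steps is at most $CpL$. Consider an unstable step that is not uneven. It has $N\le2/\beta$ types. Let $d>\delta$ be the widest gap across an edge, and let $V=\sum_u(x_u-1/N)^2$. By connectivity, $d^2/2\le V\le N^3d^2$. Any migration phase increases $V$ by at least
$$2\sum_{uv\in E}x_ux_v(x_u-x_v)F^\delta_{uv}(x_u-x_v)\ge0 .$$
At the step considered, this is at least $\alpha\beta^2d^2/2\ge cV$. Since $V\le1$, there are at most $C\log(1/\delta)$ such steps between consecutive events. Events have long-run rate $2p$, and the bound follows.

*Part 2.* The lifetime bound gives $\overline N\ge cpL$, and (4) gives $\overline N\le L/\mu+C$. Now let $p$ be so small that $4p(L+C)\le s_0$. Suppose that $N_t>2/\beta$ throughout $[s,s+T)$ and that this interval has at most $2pT$ births. Then (3) gives $s_0T\le(L+C)(N_s+2pT)$, so $T=O(N_sL)$. More than $2pT$ births occur with probability at most $e^{-pT/3}$. Lemma 3.5 applies.

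*Part 3.* In a complete graph, all but $2/\beta$ types have a gap of at least $\beta/2$ to the heaviest type. So $S_t\ge cN_t-C$ by (2), and (4) gives $\overline N\le C(1+pL)$. For the second claim, $r_v\ge1-\frac12\sum_{u\sim v}x_u^2$ implies $-\log r_v\le\sum_{u\sim v}x_u^2$. Hence $S_t\le\Delta$, and we apply (4).

*Part 4.* Let $k=\lceil\log(2/\gamma)/\mu_0\rceil$ and $\theta=\gamma/(2k)$. By (1), the types lighter than $\theta$ have total mass at most $k\theta+(1-\beta)^k\le\gamma$. If more than $\gamma$ mass migrates, some active edge therefore has both masses at least $\theta$.

Let $\phi(z)=z/\theta$ for $z\le\theta$ and $\phi(z)=1+\log(z/\theta)$ otherwise. Since $\phi$ is concave, migration decreases $\sum_u\phi(x_u)$ by at least
$$\sum_{uv\in E}x_ux_vF^\delta_{uv}(x_u-x_v)\big(\phi'(x_v)-\phi'(x_u)\big).$$
Every term is nonnegative, and the edge found above contributes at least $\alpha\delta^2$. Deaths do not increase $\sum_u\phi(x_u)$, by Lemma 3.1 and Theorem A.1. A birth increases it by at most $\phi(1)\le C\log(1/\gamma)$. The sum is bounded, so averaging over time proves the claim. ∎

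## 4 The critical birth rate

In this section we make three further assumptions.

* All edges carry the same function $F$, and $zF(z)$ is convex on $[0,1]$. Linear functions qualify.
* The distribution $\mathcal D$ has a bounded density.
* For fixed $\lambda,\kappa>0$, we have $p=\lambda/L$ and $0\le\delta\le\epsilon^\kappa$.

Constants may now depend on $F,\mathcal D,\lambda,\kappa$ and on the accuracy parameters introduced below.

**Bandwidth.** The *record* of the process lists its events, their times, the types born or removed, and the resulting graphs. A rule has *bandwidth* $b$ if, at each event, it selects the new graph from a list of at most $e^b$ candidates. The list may depend only on the record, including the current event, and on an independent random seed. The selection within the list may use the whole history. This condition is needed only after the first $k_0$ births, and we include the seed in $\mathcal F_0$.

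A rule that ignores the masses has bandwidth $0$, however large its degrees are. Any rule that keeps all degrees below $L^{1/3}$ has bandwidth $O(L^{2/3})$, however it uses the masses.

**The constant $\sigma$.** The *age* of a type is the number of births after its own. The initial types are given distinct ages arbitrarily. If masses are indexed by age, a birth acts as the random linear map
$$(Bx)_0=\sum_aZ_ax_a,\qquad (Bx)_{a+1}=(1-Z_a)x_a .$$
Every column of $B$ is a probability vector with weight at least $\beta$ on coordinate $0$. So for probability vectors $x,x'$,
$$\|Bx-Bx'\|_1\le(1-\beta)\|x-x'\|_1 . \tag{5}$$
For independent copies $B_i$ and $e_0=(1,0,\dots)$, the limit $y=\lim_kB_0B_{-1}\cdots B_{-k}e_0$ therefore exists, and its law is invariant under a birth. Define
$$h(z)=-\log\big(1-zF(z)\big),\qquad H(x)=\sum_uh(x_u),\qquad \sigma=\mathbb EH(y).$$
The function $h$ is convex and $2$-Lipschitz on $[0,1]$, with $h(0)=0$.

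**Theorem 4.1 (Sharp threshold).** *Under the assumptions above, let $b=b(\epsilon)=o(L)$. As $\epsilon\to0$, the following hold uniformly over initial states.*

1. *If $\lambda<\sigma$, then uniformly over rules of bandwidth $b$,*
$$\overline N=O(1)\qquad\text{and}\qquad\overline\pi\ge\frac{\sigma-\lambda}{h(1)}-o(1).$$
*The lower bound holds already for the fraction of steps spent in consensus.*
2. *If $\lambda\ge\sigma$, then uniformly over rules of bandwidth $b$,*
$$\overline N\le\big(1-\sigma/\lambda+o(1)\big)L/\mu .$$
3. *If $\lambda>\sigma$, there are rules of bandwidth $0$ with*
$$\overline N=\big(1-\sigma/\lambda+o(1)\big)L/\mu\qquad\text{and}\qquad\overline\pi=o(1).$$

### 4.1 Lower bound on the service

The quantity $\Lambda(x)=\sum_{uv\in E}x_ux_v$ measures how far the population is from living on an independent set. Write $\Lambda_t$ and $H_t$ for the values of $\Lambda$ and $H$ at the start of step $t$.

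**Lemma 4.2 (Every type drains a neighbor).** *If $N_t\ge2$, then $S_t\ge H_t-3\Lambda_t-\delta$.*

*Proof.* Write $r_v=1+r_v^+-r_v^-$, where $r_v^+$ collects the terms from lighter neighbors and $r_v^-\le1/2$ those from heavier ones. Then
$$-\log r_v\ge-\log(1-r_v^-)-2r_v^+,\qquad 2\sum_vr_v^+\le\Lambda .$$
Using $1-\sum a_i\le\prod(1-a_i)$, we get
$$S_t\ge\sum_{u\sim v,\ x_u>x_v}-\log\big(1-x_uF^\delta(x_u-x_v)\big)-\Lambda .$$
Each term of the sum is nonnegative. It is also at least $h(x_u)-x_ux_v-\delta x_u$, because $F^\delta(x_u-x_v)\ge F(x_u)-(x_v+\delta)/2$.

Choose a neighbor $v(u)$ for every type $u$. If it is lighter than $u$, keep the corresponding term. Otherwise use $h(x_u)\le x_u^2\le x_ux_{v(u)}$. The sum is thus at least $H-\sum_ux_ux_{v(u)}-\delta\ge H-2\Lambda-\delta$. ∎

The next lemma says that migration and deaths cannot push the average of $H$ below its value under births alone.

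**Lemma 4.3 (Comparison with births alone).** *For every $\eta>0$, every rule and all $s,T$,*
$$\Pr\Big(\sum_{t=s}^{s+T-1}H_t<(\sigma-\eta)T\ \Big|\ \mathcal F_s\Big)\le Ce^{-cpT}.$$

*Proof.* Let $\Psi_k(x)=\mathbb EH(B_k\cdots B_1x)$. This function is convex, since $H$ is convex and the $B_i$ are linear. It is symmetric in the coordinates of $x$, since the fractions are i.i.d. By Lemma 3.1 and Theorem A.1, migration and deaths do not decrease it.

By (5), $|\Psi_k-\sigma|\le4(1-\beta)^k$. Hence $U=\sum_{k\ge0}(\Psi_k-\sigma)$ is bounded. With $B$ the birth at step $t$, put
$$D_t=\xi_t\big[U(Bg(x^{(t)}))-U(x^{(t)})\big].$$
Monotonicity gives $D_t\le U(x^{(t+1)})-U(x^{(t)})$, so $\sum_tD_t\le C$. It also gives
$$\mathbb E[D_t\mid\mathcal F_t]\ge p\Big[\sum_{k\ge1}\big(\Psi_k(x^{(t)})-\sigma\big)-U(x^{(t)})\Big]=p(\sigma-H_t).$$
Therefore
$$p\sum_t(\sigma-H_t)\le C+\sum_t\big(\mathbb E[D_t\mid\mathcal F_t]-D_t\big).$$
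The last sum is a martingale with bounded increments whose conditional variances are at most $Cp$. Theorem A.3 completes the proof. ∎

### 4.2 Volume expansion and independent sets

We now show that $\Lambda_t$ is small on average. On the open simplex of a given set of types, let $\nu$ be the measure with density $1/\prod_ux_u$ with respect to Lebesgue measure in all coordinates but one. For a single type, $\nu$ is the unit point mass. In the coordinates $z_u=\log x_u$, for any type $w$,
$$d\nu=\frac1{x_w}\prod_{u\ne w}dz_u . \tag{6}$$
Let $\Lambda^{\mathrm{act}}$ be the part of $\Lambda$ that comes from active edges.

**Lemma 4.4 (Volume expansion).** *The map $g$ is injective on the open simplex. Almost everywhere, its Jacobian with respect to $\nu$ is at least $\exp(\frac23\alpha\Lambda^{\mathrm{act}})$.*

*Proof.* Let $x\ne x'$, let $R=\{u:x_u>x'_u\}$, and let $d=\sum_{u\in R}(x_u-x'_u)>0$. The function $F^\delta$ is nondecreasing and is bounded by $1/2$ in absolute value. So for $u\in R$ and $v\notin R$,
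$$x_ux_vF^\delta(x_u-x_v)-x'_ux'_vF^\delta(x'_u-x'_v)\ge-\tfrac12\big[(x_u-x'_u)x_v+x'_u(x'_v-x_v)\big].$$
The brackets sum to $d(1-d)$ over all such pairs. Hence $\sum_{u\in R}(g(x)_u-g(x')_u)\ge d/2$, and $g$ is injective.

Off the hyperplanes $|x_u-x_v|=\delta$, the active edges are locally constant and $g$ is continuously differentiable. In the rest of the proof, adjacency refers to active edges. Put $q_{uv}=x_ux_vF'(x_u-x_v)$. The Jacobian matrix has entries
$$J_{uu}=r_u+\sum_{v\sim u}q_{uv},\qquad J_{uv}=x_uF(x_u-x_v)-q_{uv}\quad(u\sim v).$$
Its columns sum to one, so its determinant on the simplex is $\det J$. The Jacobian with respect to $\nu$ is $\det J/\prod_ur_u$. This is the determinant of the matrix with entries $J_{uv}\sqrt{x_v/(x_ur_ur_v)}$. Since $F$ is odd, the symmetric part of that matrix is $I+P$, where
$$P_{uu}=\sum_{v\sim u}\frac{q_{uv}}{r_u},\qquad P_{uv}=-\frac{\sqrt{x_ux_v}\,(x_u+x_v)F'(x_u-x_v)}{2\sqrt{r_ur_v}}\quad(u\sim v).$$
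From $F'\le1/2$ and $r_u\ge1/2$ we obtain
$$0\le P_{uu}\le\tfrac14,\qquad |P_{uv}|\le\tfrac12\sqrt{x_ux_v},\qquad P_{uv}^2\le\frac{q_{uv}}{4r_u}.$$
The eigenvalues of $P$ are thus at least $-1/2$, and $\operatorname{tr}P^2\le\frac12\operatorname{tr}P$. Apply Theorem A.2 and the inequality $\log(1+s)\ge s-s^2$ for $s\ge-1/2$. The logarithm of the Jacobian is at least $\frac12\operatorname{tr}P$, which is at least $\frac23\alpha\Lambda^{\mathrm{act}}$ because $r_u\le3/2$. ∎

**Lemma 4.5 (Nearly independent at most times).** *Let $b=o(L)$ and $\eta>0$. For small $\epsilon$, every rule of bandwidth $b$ and all $s,T$,*
$$\Pr\Big(\sum_{t=s}^{s+T-1}\Lambda_t>\eta(T+N_sL)\ \Big|\ \mathcal F_s\Big)\le Ce^{-cpT}.$$
*Consequently $\overline\Lambda=o(1)$.*

*Proof.* Condition on $\mathcal F_s$. We may assume $pT\ge2/\eta$, since otherwise the bound is trivial for large $C$. Put $m=\lceil2N_s+4pT\rceil$. Except with probability $e^{-pT/3}$ there are at most $2pT$ births, and then there are at most $m-N_s$ events.

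Let $\theta=\epsilon^{\kappa/2}$. Call a state *tied* if two types have masses that are at least $\theta$ and differ by at most $\theta^2$. Call a birth *tied* if the state just before it is tied. Counting only what happens after the first birth of the interval, define
$$\Gamma=\tfrac23\alpha\sum_t\Lambda^{\mathrm{act}}_t+\log(1/\theta)\cdot\#\{\text{tied births}\}.$$

*Step 1: a fixed record.* Fix a possible record $\tau$ of the interval with at most $m-N_s$ events. We claim that
$$\mathbb E\big[e^\Gamma;\ \text{the record is }\tau\big]\le L^{Cm}. \tag{7}$$
This is trivial if $\tau$ has no birth. Otherwise, at each stage, let $\rho$ be the law of the mass vector on the event that the record agrees with $\tau$ so far, weighted by the part of $e^\Gamma$ accumulated so far. The record determines the graph. We maintain a bound $\rho\le D\nu$, and dropping constraints imposed by the record can only increase $\rho$.

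Let $f$ be the density of $\log(1-Z)$, and let $A=\max(1,\sup f)$. A birth from a state with $N$ types gives the new log-masses $z'_u$ of these types the density $\prod_uf(z'_u-z_u)$. By (6), with $w$ the newborn, the density with respect to $\nu$ is no larger. After the first birth we can therefore take $D=A^{N_s}$. The later stages act as follows.

* *Migration.* By Lemma 4.4, the Jacobian pays for the new weight. So $D$ need not change.

* *Birth.* We integrate $\prod_uf(z'_u-z_u)$ against $d\nu(x)$, with the extra weight $1/\theta$ on tied states. Split the simplex according to the heaviest type $w$. There $d\nu\le N\prod_{u\ne w}dz_u$. Bound the factor of $w$ by $A$ and integrate the others. The unweighted integral is at most $N^2A$.

  On the tied part, split also according to the tied pair $u,v$, named so that $u\ne w$. Given the other free coordinates, $x_u$ lies in an interval of length at most $2\theta^2$. This holds also when $v=w$, since then $x_u+x_v$ is fixed. As $x_u\ge\theta$, the variable $z_u$ ranges over a set of length at most $2\theta$. Bounding the factors of $u$ and $w$ by $A$, we see that the tied part contributes at most $2N^4A^2$ after weighting. So $D$ grows by a factor of at most $3k_0^4A^2$.

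* *Death.* Let $v$ die with $d$ neighbors, and let $x'$ be the new state. The change of variables from $x$ to $(x_v,x')$ is a shear, so
$$d\nu(x)=\frac{dx_v}{x_v}\prod_{u\sim v}\Big(1+\frac{x_v}{d\,x_u}\Big)\,d\nu(x').$$
We may restrict to states in which $v$ is lightest and $x_v\in[c_0\epsilon,\epsilon]$. The product is then at most $e$. So $D$ grows by a factor of at most $e\log(1/c_0)$.

At the end there are $N\le m$ types, all heavier than $\epsilon$. By (6), this part of the simplex has $\nu$-measure at most $N^2L^{N-1}$. Multiplying the bounds gives (7).

*Step 2: all records.* The times of at most $m$ events can be chosen in $\binom{T+m}{m}\le(e+e/p)^m$ ways. Each event and its resulting graph can then be chosen in at most $(k_0+2)e^b$ ways. There are thus at most $e^{Cm(b+\log L)}$ records to consider. By (7) and Markov's inequality, outside a further event of probability $e^{-m}$,
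$$\Gamma\le Cm(b+\log L)=o(mL).$$
In that case the sum of $\Lambda^{\mathrm{act}}_t$ after the first birth is $o(mL)$, and the whole interval has at most $1+o(m)$ tied births.

*Step 3: inactive edges.* Let $\chi_t$ indicate that $g(x^{(t)})$ is tied. It is $\mathcal F_t$-measurable, and $\mathbb Ee^{-\xi_t}\le e^{-p/2}$. So $\exp\big(\sum_t\chi_t(p/2-\xi_t)\big)$ is a supermartingale. Outside a further event of probability $e^{-\eta pT}$,
$$\sum_t\chi_t\le\frac2p\Big(\sum_t\chi_t\xi_t+\eta pT\Big)\le3\eta T+o(mL).$$
We have $x^{(t+1)}=g(x^{(t)})$ unless step $t$ contains an event. Hence at most $\sum_t\chi_t+m+1$ steps start in a tied state. In a state that is not tied, each inactive edge has an endpoint lighter than $\theta$, because $\delta\le\theta^2$. In such a state $\Lambda-\Lambda^{\mathrm{act}}\le k_0\theta=o(1)$.

Finally, the first birth occurs within $\eta T$ steps except with probability $Ce^{-\eta pT}$. We have $\Lambda\le1$ and $mL=O(T+N_sL)$. Adding the contributions gives $\sum_t\Lambda_t\le5\eta(T+N_sL)$, and we rescale $\eta$. The last assertion follows by taking intervals of length $\lceil L^3\rceil$. ∎

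### 4.3 Upper bounds

*Proof of Theorem 4.1, part 1.* Choose $\eta$ with $(1+\eta)\lambda<\sigma-5\eta$. By Chernoff's bound and Lemmas 4.3 and 4.5, except with probability $Ce^{-cpT}$, the interval $[s,s+T)$ satisfies
$$\sum_t\xi_t\le(1+\eta)pT,\qquad\sum_tH_t\ge(\sigma-\eta)T,\qquad\sum_t\Lambda_t\le\eta(T+N_sL).$$
If also $N_t\ge2$ throughout the interval, Lemma 4.2 and (3) give
$$(\sigma-4\eta-\delta)T-3\eta N_sL\le(L+C)\big(N_s+(1+\eta)pT\big).$$
This forces $T=O(N_sL)$. Lemma 3.5 with $n_0=1$ yields $\overline N=O(1)$.

In consensus we have $S_t=0=H_t-h(1)$. So at every step
$$S_t\ge H_t-h(1)\mathbf 1\{N_t=1\}-3\Lambda_t-\delta .$$
Average this inequality, and use $\overline S\le\lambda+o(1)$, $\overline H\ge\sigma-o(1)$ and $\overline\Lambda=o(1)$. ∎

*Proof of Theorem 4.1, part 2.* Fix $\eta>0$. Call an interval $I$ *long* if $|I|\ge L^{3/2}$. Call it *regular* if it has at most $(1+\eta)p|I|$ births and $\sum_{t\in I}H_t\ge(\sigma-\eta)|I|$.

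Within a horizon $[0,T)$, a *busy period* is a maximal interval on which $N_t\ge2$. Every busy period starts with two types, except possibly one that starts at time $0$. That one adds at most $O(L^3)$ to the estimates below, which is negligible as $T\to\infty$. We bound $\overline Y=p\mu\overline N$ by splitting the steps into three classes.

* *Steps in consensus or in a busy period that is not long.* Here $N_t$ is at most one plus the number of births in the previous $\lceil L^{3/2}\rceil$ steps. Since $Y_t\le C\xi_tN_t$, these steps contribute $O(p(1+pL^{3/2}))=o(1)$ to $\overline Y$.

* *Steps in a long irregular busy period.* By Lemma 4.3 and Chernoff's bound, a given step lies in some long irregular interval with probability at most $\sum_{j\ge L^{3/2}}Cje^{-cpj}=o(1/L)$. Since $Y_t\le CL$, these steps contribute $o(1)$.

* *Steps in a long regular busy period $I$.* By (3) and Lemma 4.2,
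$$\sum_{t\in I}Y_t\le\big((1+\eta)\lambda-\sigma+\eta+o(1)\big)|I|+3\sum_{t\in I}\Lambda_t .$$
The coefficient of $|I|$ is positive, and the lengths sum to at most $T$.

Since $\overline\Lambda=o(1)$, we get $p\mu\overline N\le(1+\eta)\lambda-\sigma+\eta+o(1)$. Now let $\eta\to0$. ∎

### 4.4 A matching rule

To make Lemma 4.2 tight, each big type should have one tiny neighbor, and different big types should have different neighbors. We arrange this by sending the newborns in rotation to $K$ queues.

*Proof of Theorem 4.1, part 3.* Fix $0<\zeta<1-\sigma/\lambda$, and put
$$a^*=\big\lfloor(1-\sigma/\lambda-\zeta)L/\mu\big\rfloor,\qquad\omega=L-\mu a^*-2\eta L .$$
Here $\eta\in(0,\zeta)$ is a constant so small that $a^*\ge3\eta L$ and $\sigma+3\eta\le(1-c_1)p\omega$ for some constant $c_1>0$. This is possible because $p\omega\ge\sigma+\lambda(\zeta-2\eta)$. We will choose a large constant $K$ and then a large constant $M$. Let $\ell=\lceil\sqrt L\rceil$.

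*The rule.* By default, a newborn is joined to the youngest existing type, and the neighbors of a dead type are made into a clique. Divide time into *epochs* of $\lceil\exp(L^{3/4})\rceil$ steps. Each epoch begins with successive *trials* of $2\ell$ steps.

If the first $\ell$ steps of a trial all have births, choose $K$ of these newborns uniformly at random as the *hubs* of queues $1,\dots,K$. Call all other existing types *old*. Number the subsequent births $1,2,\dots$, and proceed as follows.

* Newborn $i$ is joined only to the hub of queue $j\equiv i\pmod K$. It is a *leaf* of that queue.
* When a hub dies, its oldest surviving leaf becomes the hub and is joined to all other neighbors of the dead hub. If there is no such leaf, use the default for the rest of the epoch.
* Other deaths are handled by the default.

Leaves thus remain adjacent only to their hubs. If one of the last $\ell$ steps of the trial has no birth, use the default until the next trial. Otherwise the queues are *launched* at the end of the trial, and they run for the rest of the epoch. This rule ignores the masses.

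A trial succeeds with probability $p^{2\ell}=\exp(-O(\sqrt L\log L))$. So with probability $1-o(1)$, the launch occurs within the first $o(1)$ fraction of the epoch. No type born in that trial has died by the launch, since $2\ell<cL$. By (1), only $O(\log L)$ types are heavier than $L^{-20}$. So with probability $1-o(1)$, all the hubs have mass at most $L^{-20}$ when chosen.

For the purpose of measuring hub ages, give the first hub of queue $j$ the birth number $j-K$. At the launch, all hub ages then lie in $[\ell,\ell+K)$.

*Typical randomness.* Let *era $i$* run from birth $i$ to birth $i+1$, and let $\tau_i$ be the number of migration phases in it. For $i\ge\ell$, the $\tau_i$ are independent geometric variables with mean $1/p$. They are independent of the birth maps $B_i$. Put
$$y^{[i]}=B_i\cdots B_{i-M+1}e_0,\qquad R_{j,i}=h\big(y^{[i]}_{(i-j)\bmod K}\big)+\eta/K .$$
By (5), for large $M$ the expected sum of $R_{j,i}$ over $K$ consecutive values of $i$ is at most $\sigma+2\eta$. With probability $1-o(1)$, the following hold for all eras, newborns and intervals that start in the epoch.

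(a) Every $\tau_i$ is at most $L^2$.

(b) For each newborn $i\ge1$, the next $a^*$ births together reduce its log-mass by at most $\mu a^*+\eta L$.

(c) For every $j$ and every interval of $r\ge\eta L$ eras numbered $\ell$ or higher,
$$\sum_i\tau_iR_{j,i}\le\frac{(\sigma+3\eta)\,r}{Kp}.$$
The same holds for the intervals that start at era $\ell$ and have $r\ge\ell/4$.

Indeed, each instance of (a) or (b) fails with probability at most $e^{-cL}$, by the geometric tail and Hoeffding's inequality. The variables $p\tau_iR_{j,i}$ have uniformly exponential tails and are independent within each residue class of $i$ modulo $M$. Chernoff's bound in each class shows that an instance of (c) fails with probability at most $Ce^{-cr}$. A union bound now applies, since the epoch has length $e^{o(L)}$. The rest of the argument is deterministic.

*Hubs stay light.* We work up to the first moment after the launch at which some hub has age less than $\ell/2$. We will show that this moment never comes.

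Suppose that all hubs have had mass at most $L^{-10}$ so far. Consider the mass of one leaf, the mass of one hub, or the total mass of the old types. A migration phase multiplies such a quantity by at most $1+KL^{-10}$. The deaths in an era add at most $(k_0+1)\epsilon$ to it, and a birth multiplies it by at most $1-\beta$. By (a), if it starts at $q$, then throughout the era that follows $a$ further births it is at most
$$2q(1-\beta/2)^a+CL\epsilon . \tag{8}$$
The first hubs have $q\le L^{-20}$, and later hubs have $a\ge\ell/2$. By induction, all hubs keep mass at most $L^{-10}$. From birth $\ell/2$ on, so do the old types together.

*Service per hub.* Every edge meets a hub or an old type. From birth $\ell/2$ on, migration and deaths therefore move only $O(L^{-8})$ mass per era. By (5), throughout era $i\ge\ell$ the mass vector is within $2(1-\beta)^M+o(1)$ of $y^{[i]}$ in the $1$-norm.

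The youngest leaf of queue $j$ has age $(i-j)\bmod K$. By (8), the other neighbors of its hub have total mass at most $C(1-\beta/2)^K+o(1)$, with $C$ independent of $K$. In one migration phase, the log-mass of the hub falls by at most
$$-\log\Big(1-\sum_{u\sim\text{hub}}x_uF(x_u)\Big).$$
If $K$ and then $M$ are large enough, this is at most $R_{j,i}$.

*Work per death.* By (a), a type loses only $o(1)$ log-mass to migration while it is a leaf of age at most $a^*$. It is born with mass at least $\beta$. By (b), a newborn $i\ge1$ can therefore die at an age at most $a^*$ only after losing at least $\omega$ log-mass to migration as a hub. In particular, no leaf dies by that age.

*The queues grow.* Fix a queue, and let $a$ be the age of its hub. A birth increases $a$ by one. A hub death with $a\le a^*$ decreases it by exactly $K$. A hub death with $a>a^*$ leaves it above $a^*-K$.

Consider a maximal stretch of time on which $a\le a^*$. Take an initial part of it with $r$ births and $d$ hub deaths in this queue. At least $d-1$ of these hubs are newborns whose whole term as hub lies in this part. Let $r_0=\lceil\ell/4\rceil$ for the stretch that begins at the launch, and $r_0=\lceil\eta L\rceil$ for later stretches. By (c),
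$$(d-1)\,\omega\le\frac{(\sigma+3\eta)(r+1+r_0)}{Kp}.$$
The change in $a$ over this part is therefore
$$r-Kd\ge c_1r-r_0-K-1 . \tag{9}$$
In the first stretch, (9) keeps $a$ above $\ell/2$ and forces the stretch to end within $O(L)$ births. By (a), this takes $O(L^3)$ steps. In every later stretch, (9) gives $a\ge a^*-\eta L-O(K)$. So no hub age ever falls below $\ell/2$, and all our estimates hold until the end of the epoch.

Once the first stretches have ended, the $\lceil a^*-2\eta L\rceil$ most recent newborns are always alive. The youngest has mass at least $\beta/2$ and is adjacent to a hub of mass at most $L^{-10}$, so no step is stable. This holds for a $1-o(1)$ fraction of the epoch with probability $1-o(1)$, whatever the state at its start. Thus
$$\overline N\ge(1-o(1))(a^*-2\eta L),\qquad\overline\pi=o(1).$$
Let $\zeta\to0$ sufficiently slowly with $\epsilon$. Together with part 2, this completes the proof. ∎

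## 5 Conclusion

For influence functions with slopes in $[\alpha,1/2]$, the birth and death model of [9] does not explode at any birth rate. For $\delta$ between a power of $\epsilon$ and a small constant, it loses stability when $p$ is of order $1/\log(1/\epsilon)$. Under the assumptions of Section 4, the worst-case transition is sharp and occurs at $p\sim\sigma/\log(1/\epsilon)$. Several questions remain.

* **Unlimited bandwidth:** Can a rule with full access to the masses and unbounded degrees beat the constant $\sigma$ by maintaining ties? For such rules we determine only the order of the threshold.
* **Fixed $\delta$:** When $\delta$ is a constant, ties are easy to maintain. Is the worst-case transition still sharp?
* **The critical window:** At $\lambda=\sigma$ we prove $\overline N=o(L)$. The queueing analogy suggests that the worst-case order is $\sqrt L$.
* **Local interaction:** In the local model of [8], mass can move from a bigger type to a smaller one, so Lemma 3.1 fails. Can births cause an explosion there?

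## A Appendix

**Theorem A.1 (Rado; see [10]).** *Let $x,x'$ be finitely supported mass vectors, padded with zeros to the same length. If $x'$ majorizes $x$, then $x$ is a convex combination of permutations of $x'$. Hence $\Phi(x)\le\Phi(x')$ for every symmetric convex function $\Phi$.*

**Theorem A.2 (Ostrowski–Taussky; see [6, Section 7.8]).** *If a real square matrix $X$ has a positive definite symmetric part, then $\det X\ge\det\big((X+X^\top)/2\big)$.*

**Theorem A.3 (Freedman [4]).** *Let $X_1,\dots,X_T$ be martingale differences bounded in absolute value by $C$, whose conditional variances sum to at most $v$. Then for every $a>0$,*
$$\Pr\Big(\sum_tX_t\ge a\Big)\le\exp\Big(-\frac{a^2}{2(v+Ca)}\Big).$$
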